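\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dirac}{\boldsymbol{\delta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle_{N}}
\newcommand{\Lq}[1]{\Vert #1\Vert_{L^{q}}}
\newenvironment{proof}{\noindent Proof.\quad}{\hfill$\square$\medskip}

\begin{document}

\title{Memory Mean-Field Processes with Law-Dependent Delays:\\
Solvability, Sharp Propagation of Chaos and Fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}

We study mean-field equations whose drift and volatility read the state at
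finitely many past times $t-\tau_{j}$, where the delays $\tau_{j}$ are
determined by the present and past laws of the solution. The delayed state is
only half-H\"older in the delay, in mean square, so the usual contraction
argument breaks down. We assume Brownian noise, a Lipschitz initial path, and
bounded coefficients with three bounded derivatives in the state variables.
The coefficients and the delays are Lipschitz in the law for the Fourier norm
of Agram and \O ksendal, or for a negative Sobolev norm of high order. The
noise may be degenerate and the delays may vanish.

\begin{itemize}
\item The equation has a unique strong solution. Uniqueness can fail if the
Fourier norm is replaced by the Wasserstein distance $W_{2}$, or if the
coefficients are only $C^{1,\alpha}$ with $\alpha<1$.

\item For every weak solution of the $N$-particle system, the empirical
measure converges at rate $N^{-1/2}$. The trajectories converge at rate
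$N^{-1/4}$, in root mean square over the particles. Neither rate can be
improved in general.

\item If the dependence on the law and the initial path are $C^{1}$, the
fluctuations converge to the solution of a Volterra equation with Gaussian
forcing. This equation can be nonlinear, and we give a system with smooth
coefficients whose limiting fluctuations are not Gaussian.
\end{itemize}

\section{Introduction}

The subject of this paper is the mean-field stochastic delay equation
\begin{equation}
\left\{
\begin{array}{ll}
dX(t) & =b(t,X(t),X(t-\tau_{1}),\dots,X(t-\tau_{J}),M_{t})\,dt\\
& \quad+\,\sigma(t,X(t),X(t-\tau_{1}),\dots,X(t-\tau_{J}),M_{t})\,dB(t);
\quad t\in[0,T],\\
\tau_{j} & =\tau_{j}(t,M_{t})\in[0,\delta];\quad j=1,\dots,J,\\
X(t) & =\xi(t);\quad t\in[-\delta,0].
\end{array}
\right. \label{mf}
\end{equation}
The state takes values in $\R^{d}$, and $B$ is a finite-dimensional Brownian
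motion for a filtration $\mathbb{F}=(\mathcal{F}_{t})$ with the usual
properties. We write $M(t)=\mathcal{L}(X(t))$ for the law of the state and
$M_{t}=\{M(t-s)\}_{s\in[0,\delta]}$ for the segment of the law process.

In the memory mean-field processes of Agram and \O ksendal \cite{AO}, the
coefficients are Lipschitz functions of the segments of $X$ and $M$. In
\eqref{mf} the population also decides \emph{which} past times are read. This
is the situation when individuals act on information that reaches them
through a shared channel, and the waiting time depends on the congestion.

We measure laws with the Fourier norm of \cite{AO1,AO}, allowing a general
weight.

\begin{definition}
Let $w:\R^{d}\to(0,\infty)$ be even, with $\int(1+|y|)^{6}w(y)dy<\infty$.
\begin{itemize}
\item $\M$ is the real Hilbert space obtained by completing the finite signed
measures on $\R^{d}$ for the norm
\[
\Vert\mu\Vert_{\M}^{2}:=\int_{\R^{d}}|\hat\mu(y)|^{2}w(y)dy,\qquad
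\hat\mu(y):=\int_{\R^{d}}e^{-ix\cdot y}d\mu(x).
\]
\item $\X:=C([-\delta,T];\M)$ is the space of \emph{flows}, and
$\Vert m\Vert_{t}:=\sup_{r\le t}\Vert m(r)\Vert_{\M}$.
\item $\mathcal{C}:=C([0,\delta];\M)$, with the supremum norm, is the space
of segments.
\end{itemize}
\end{definition}

The weight $w(y)=e^{-|y|^{2}}$ gives the norm of \cite{AO}. The weight
$w(y)=(1+|y|^{2})^{-k}$ with $k>3+d/2$ gives the Sobolev space $H^{-k}$. It
admits, for instance, every delay $\tau=f(\E[\varphi(X(t))])$ with
$f:\R\to[0,\delta]$ Lipschitz and $\varphi\in H^{k}$.

The difficulty with \eqref{mf} is that
$\E|X(t-\tau)-X(t-\tau')|^{2}$ is of order $|\tau-\tau'|$, not
$|\tau-\tau'|^{2}$. An error $\eps$ in the law therefore produces an error
$\sqrt{\eps}$ in the trajectories. Comparing trajectories, as in \cite{AO}
and \cite{Sz}, leads to an inequality of the type $e'\le C\sqrt{e}$, which
does not give uniqueness. The loss is real: we exhibit smooth coefficients
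and a $W_{2}$-Lipschitz delay for which \eqref{mf} has two solutions.

We show that the loss disappears in $\M$. Our standing assumption (A), stated
in Section 2, asks for a Lipschitz initial path, coefficients of class
$C_{b}^{3}$ in the state variables, and Lipschitz dependence on
$M_{t}\in\mathcal{C}$. Under (A), equation \eqref{mf} is strongly well posed
(Theorem \ref{wp}). Every weak solution of the $N$-particle system converges
to it, at rate $N^{-1/2}$ for the empirical measure and $N^{-1/4}$ for the
trajectories (Theorem \ref{poc}). If moreover the initial path and the
dependence on $M_{t}$ are $C^{1}$, the fluctuations converge to the solution
of
\[
\eta=G+\Lambda(\eta),
\]
where $G$ is Gaussian and $\Lambda$ is a positively homogeneous Volterra
operator (Theorem \ref{clt}). When no delayed time $t-\tau_{j}$ is constant
on a set of positive measure, we compute $\Lambda$. It is then linear, except
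for absolute values which act at the times when two delays coincide. These
can produce non-Gaussian fluctuations and a bias of order $N^{-1/2}$
(Theorem \ref{sharp}).

The closest earlier results concern the following cases.

\begin{itemize}
\item \emph{No delay.} For smooth McKean--Vlasov equations the trajectories
converge at rate $N^{-1/2}$ \cite{Sz}, the bias is $O(N^{-1})$ \cite{CST},
and the fluctuations are Gaussian \cite{Ta,FM}. All three statements can fail
for \eqref{mf}.

\item \emph{Prescribed memory.} Solvability under Lipschitz conditions is in
Mohammed \cite{Mo} and, with dependence on the law, in \cite{AO} and Huang,
R\"ockner and Wang \cite{HRW}. Le Meur \cite{LM} proves quantitative
propagation of chaos for a memory kernel in the drift.

\item \emph{State-dependent delay.} The deterministic theory, surveyed in
\cite{HKWW}, rests on the Lipschitz continuity of trajectories. For
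stochastic equations see Kazmerchuk and Wu \cite{KW} and Akhtari \cite{Ak}.
Our particle system is of this type. We neither assume nor prove that its
solution is unique.
\end{itemize}

We know of no earlier treatment of \eqref{mf}. Several ideas in the proofs
come from elsewhere. A shift of a delayed time costs less in law than in mean
square; this is the mechanism behind the weak order of the Euler scheme for
delay equations, proved with Malliavin calculus by Cl\'ement, Kohatsu-Higa
and Lamberton \cite{CKL} and by Buckwar, Kuske, Mohammed and Shardlow
\cite{BKMS}. Lemma \ref{lip} is an estimate of that kind. Lemma
\ref{identity} is a path-dependent form of the argument of Talay and Tubaro
\cite{TT}. Representing fluctuations through those of independent particles
goes back to Tanaka \cite{Ta}. The main new step is Lemma \ref{stab}. It
shows that the cancellation holds for each realization of the particle
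system, up to a small remainder, although the delays are then random and
depend on the very increments that have to cancel.

Unlike \cite{AO}, we include neither jumps nor controls, and the state enters
through finitely many past values. We do not know the least smoothness,
between $C^{1,1}$ and $C^{3}$, that gives uniqueness.

Section 2 collects assumptions and tools. Section 3 treats solvability.
Section 4 contains the two limit theorems, and Section 5 the examples which
show that the results are sharp.

\section{Generalities}

\begin{description}
\item[a)] Assumptions.
\end{description}

Put $F:=(b,\sigma)$, $L(t):=(t,B(t))$ and $a:=\sigma\sigma^{\top}$, so that
$b\,dt+\sigma\,dB=F\,dL$. The arguments of $F$ are $t\in[0,T]$,
$\mathbf{x}=(x^{0},\dots,x^{J})\in(\R^{d})^{J+1}$ and
$\bar m\in\mathcal{C}$. We write $\partial$ for derivatives in $\mathbf{x}$,
and $A:A'=\operatorname{tr}(A^{\top}A')$.

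\begin{itemize}
\item[(A)] $F,\partial F,\partial^{2}F,\partial^{3}F$ are bounded and jointly
continuous. The delays $\tau_{j}:[0,T]\times\mathcal{C}\to[0,\delta]$ are
continuous. Both $F$ and the $\tau_{j}$ are Lipschitz in $\bar m$, uniformly
in the other variables. The initial path $\xi$ is
$\mathcal{F}_{0}$-measurable and Lipschitz, with a deterministic Lipschitz
constant.
\end{itemize}

Assumption (A) is in force throughout Sections 2--4. For the fluctuations we
add:

\begin{itemize}
\item[(B)] $F$ and the $\tau_{j}$ have jointly continuous Fr\'echet
derivatives $\nabla_{\bar m}$, and $\xi$ has $C^{1}$ paths.
\end{itemize}

The constants $C$ and $C_{q}$ are deterministic. They depend only on
$T,\delta,J,w$, the dimensions, the bounds in (A), and $q\ge2$ when
indicated. We write $L^{q}$ for $L^{q}(\mathbb{P})$. The Dirac masses
$\dirac_{x}$ satisfy
\begin{equation}
\Vert\dirac_{x}\Vert_{\M}\le C,\qquad
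\Vert\dirac_{x}-\dirac_{x'}\Vert_{\M}\le C|x-x'|. \label{dirac}
\end{equation}

\begin{description}
\item[b)] Linear equations.
\end{description}

Let $\theta=(\theta_{0},\dots,\theta_{J})$ be deterministic Borel functions
with $-\delta\le\theta_{j}(v)\le v$. For a path $x$ put
$x(\theta(v)):=(x(\theta_{j}(v)))_{0\le j\le J}$. Consider
\begin{equation}
V(t)=\int_{0}^{t}\big(A(v)[V(\theta(v))]+f(v)\big)dL(v),\qquad
V=0\text{ on }[-\delta,0], \label{lin}
\end{equation}
where $A$ and $f$ are progressive, $|A|\le C$ and $f\in L^{2}(0,T;L^{q})$.

\begin{lemma}\label{linear}
(i) We have $\sup_{t}\Lq{V(t)}^{2}\le C_{q}\int_{0}^{T}\Lq{f(v)}^{2}dv$.

(ii) Let $V^{n}$ correspond to data $(\theta^{n},A^{n},f^{n})$ of the same
kind. Suppose that, for a.e.\ $v$, $\theta^{n}(v)\to\theta(v)$ and
$A^{n}(v)\to A(v)$ in probability, and that $f^{n}\to f$ in
$L^{2}(0,T;L^{q})$. Then $\sup_{t}\Lq{V^{n}(t)-V(t)}\to0$.
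\end{lemma}

\begin{proof}
The Burkholder--Davis--Gundy (BDG) and Minkowski inequalities give
\[
\Lq{V(t)}^{2}\le C_{q}\int_{0}^{t}\Big(\sup_{r\le v}\Lq{V(r)}^{2}
+\Lq{f(v)}^{2}\Big)dv,
\]
and (i) follows from Gronwall's lemma. For (ii), apply (i) to $V^{n}-V$. Its
forcing term is $A^{n}[V(\theta^{n})]-A[V(\theta)]+f^{n}-f$, which tends to
zero because $V$ is continuous in $L^{q}$.
\end{proof}

An equation for $U$ with an extra term $U_{0}(t)$ outside the integral
reduces to \eqref{lin}: take $V=U-U_{0}$ and add $A[U_{0}(\theta)]$ to $f$.

\begin{description}
\item[c)] The equation in a given flow.
\end{description}

Let $\mu$ be an adapted process with paths in $\X$. Put
$\theta_{0}^{\mu}(t):=t$ and $\theta_{j}^{\mu}(t):=t-\tau_{j}(t,\mu_{t})$.
The equation
\begin{equation}
dX^{\mu}(t)=F(t,X^{\mu}(\theta^{\mu}(t)),\mu_{t})\,dL(t),\qquad
X^{\mu}=\xi\text{ on }[-\delta,0], \label{frozen}
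\end{equation}
is Lipschitz in the unknown path for the supremum norm, so Picard iteration
gives a unique solution. We denote its drift and volatility by $b^{\mu}(u)$
and $\sigma^{\mu}(u)$. For $u<0$ we set $b^{\mu}(u):=\dot\xi(u)$ and
$\sigma^{\mu}(u):=0$. These processes are bounded. Hence, with
$\mathrm{Hol}$ the H\"older seminorm of order $1/3$,
\begin{equation}
\Lq{X^{\mu}(v)-X^{\mu}(r)}\le C_{q}|v-r|^{1/2},\qquad
\Lq{\mathrm{Hol}(X^{\mu})}\le C_{q}. \label{hol}
\end{equation}

Let $m\in\X$ be deterministic. Put $e(s):=\Vert\mu-m\Vert_{s}$ and
\begin{equation}
\Delta_{j}(s):=X^{\mu}(\theta_{j}^{\mu}(s))-X^{\mu}(\theta_{j}^{m}(s)).
\label{Delta}
\end{equation}
Then $|\Delta(s)|\le C\,\mathrm{Hol}(X^{\mu})e(s)^{1/3}$. The difference
$X^{\mu}-X^{m}$ solves \eqref{lin} with $\theta=\theta^{m}$ and
$|f|\le C(|\Delta|+e\wedge1)$. H\"older's inequality and Lemma \ref{linear}
give
\begin{equation}
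\sup_{s}\Lq{\Delta(s)}+\sup_{t}\Lq{X^{\mu}(t)-X^{m}(t)}
\le C_{q}\Lq{e(T)}^{1/3}. \label{crude}
\end{equation}

\begin{description}
\item[d)] Malliavin calculus.
\end{description}

We write $\D_{u}$ for the Malliavin derivative with respect to $B$ of a
functional of $(\xi,B)$, treating $\xi$ as a parameter. For
$\Theta\in\mathbb{D}^{1,2}$ we use the rule
$\D_{u}\E[\Theta|\mathcal{F}_{s}]=\one_{u\le s}\E[\D_{u}\Theta|\mathcal{F}_{s}]$
and the Clark--Ocone formula
$\Theta=\E[\Theta|\xi]+\int_{0}^{T}\E[\D_{u}\Theta|\mathcal{F}_{u}]dB(u)$;
see \cite[Chapter 1]{Nu}. By the It\^o isometry, for deterministic $m$, $r$,
$v$ and $\R^{d}$-valued $\Theta$,
\begin{equation}
\E[\Theta\cdot(X^{m}(v)-X^{m}(r))]
=\int_{r}^{v}\E[\Theta\cdot b^{m}(u)+\D_{u}\Theta:\sigma^{m}(u)]\,du.
\label{dual}
\end{equation}

\section{Solvability with law-dependent delays}

Define $\Phi:\X\to\X$ by $\Phi(m)(t):=\mathcal{L}(X^{m}(t))$. Our aim is to
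show that $\Phi$ is Lipschitz, although $m\mapsto X^{m}$ need not be.

Fix a \emph{reference flow} $m\in\X$ and write $\theta=\theta^{m}$. Fix also
$t\in[0,T]$ and a test function $\phi$ with
$\Vert\phi\Vert_{C_{b}^{3}}\le1$. For $0\le s\le t$ and a continuous path
$x$, let $X^{s,x}$ equal $x$ on $[-\delta,s]$ and solve \eqref{frozen} with
$\mu=m$ after $s$. Its first and second variations $Y,Z$ vanish before $s$,
and for $v\ge s$ they solve
\begin{equation}
\begin{split}
Y(v)&=I+\int_{s}^{v}\partial F[Y(\theta(r))]\,dL(r),\\
Z(v)&=\int_{s}^{v}\big(\partial F[Z(\theta(r))]
+\partial^{2}F[Y(\theta(r)),Y(\theta(r))]\big)dL(r).
\end{split}\label{YZ}
\end{equation}
The derivatives of $F$ are evaluated at $(r,X^{s,x}(\theta(r)),m_{r})$.

\begin{definition}
The adjoint functionals and the Hamiltonian are
\begin{align*}
p(s,x)&:=\E\big[\nabla\phi(X^{s,x}(t))Y(t)\big],\\
P(s,x)&:=\E\big[\nabla^{2}\phi(X^{s,x}(t))[Y(t),Y(t)]
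+\nabla\phi(X^{s,x}(t))Z(t)\big],\\
H(s,x;\mathbf{x},\bar m)&:=p(s,x)\cdot b(s,\mathbf{x},\bar m)
+\tfrac12P(s,x):a(s,\mathbf{x},\bar m).
\end{align*}
We write $H_{j}(s,x)$ and $H_{jk}(s,x)$ for the derivatives of $H$ in $x^{j}$
and in $(x^{j},x^{k})$, evaluated at
$(\mathbf{x},\bar m)=(x(\theta(s)),m_{s})$.
\end{definition}

We shall use the seminorm
\[
[x]_{s}^{2}:=\sum_{j=0}^{J}\Big(|x(\theta_{j}(s))|^{2}
+\int_{s}^{T}|x(\theta_{j}(v)\wedge s)|^{2}dv\Big).
\]
It is the $L^{2}$ norm for a deterministic measure on $[-\delta,s]$ of mass
at most $C$.

\begin{lemma}\label{reg}
(i) The functionals $p,P,H_{j},H_{jk}$ are bounded by $C$ and are
$C$-Lipschitz in $x$ for $[\cdot]_{s}$.

(ii) For every deterministic $m'\in\X$ we have
$H_{j}(s,X^{m'})\in\mathbb{D}^{1,2}$ and
\[
\sup_{u}\Lq{\D_{u}H_{j}(s,X^{m'})}\le C_{q}.
\]
\end{lemma}

\begin{proof}
(i) Lemma \ref{linear} bounds $Y$, and then $Z$, in every $L^{q}$. Apply it
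to $U=X^{s,x}-X^{s,x'}$, with $U_{0}(v)=(x-x')(v\wedge s)$. This gives, for
every $q$,
\[
\Lq{U(t)}^{2}+\int_{s}^{T}\Lq{U(\theta(v))}^{2}dv\le C_{q}[x-x']_{s}^{2}.
\]
Now subtract the equations \eqref{YZ} for $x$ and $x'$. Since $\partial F$
and $\partial^{2}F$ are Lipschitz, H\"older's inequality and Lemma
\ref{linear} bound the difference of the $Y$'s, and then of the $Z$'s, by
$C_{q}[x-x']_{s}$ in $L^{q}$. The claim follows for $p$ and $P$, and hence
for $H_{j}$ and $H_{jk}$.

(ii) Let $\check X$ solve the equation that uses $(\theta^{m'},m')$ on
$[0,s)$ and $(\theta,m)$ on $[s,T]$. Call its delayed times $\check\theta$,
and let $\check Y,\check Z$ solve \eqref{YZ} along $\check X$. Since the
increments of $B$ after $s$ are independent of $\mathcal{F}_{s}$,
\begin{equation}
p(s,X^{m'})=\E[\nabla\phi(\check X(t))\check Y(t)\,|\,\mathcal{F}_{s}],
\label{cond}
\end{equation}
and likewise for $P$. The times $\check\theta$ are deterministic, so $\D_{u}$
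commutes with evaluation at them. We may therefore differentiate the Picard
iterates of $\check X$, $\check Y$ and $\check Z$ in turn, as in
\cite[Theorem 2.2.1]{Nu}. For $u<s$ this yields
\begin{equation}
\begin{split}
\D_{u}\check X(v)&=\sigma^{m'}(u)\one_{u\le v}
+\int_{0}^{v}\partial F[\D_{u}\check X]\,dL,\\
\D_{u}\check Y(v)&=\int_{s}^{v}\big(\partial F[\D_{u}\check Y]
+\partial^{2}F[\D_{u}\check X,\check Y]\big)dL,\\
\D_{u}\check Z(v)&=\int_{s}^{v}\big(\partial F[\D_{u}\check Z]
+\partial^{2}F[\D_{u}\check X,\check Z]
+\D_{u}(\partial^{2}F[\check Y,\check Y])\big)dL.
\end{split}\label{mall}
\end{equation}
The processes in the integrands are evaluated at $\check\theta$, and the last
two derivatives vanish for $v<s$. We always use the versions defined by
\eqref{mall}. Three applications of Lemma \ref{linear} bound them in every
$L^{q}$, uniformly in $u$ and $v$. The chain rule and \eqref{cond} finish the
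proof, since $\D_{u}H_{j}(s,X^{m'})=0$ for $u>s$.
\end{proof}

The next identity compares any adapted flow with the reference flow.

\begin{lemma}\label{identity}
Put $W(x):=\E[\phi(X^{0,x}(t))]$. For every adapted flow $\mu$,
\begin{equation}
\phi(X^{\mu}(t))=W(\xi)+\int_{0}^{t}p(s,X^{\mu})\cdot\sigma^{\mu}(s)dB(s)
+\int_{0}^{t}\Gamma^{\mu}(s)\,ds, \label{id}
\end{equation}
where
\[
\Gamma^{\mu}(s):=H(s,X^{\mu};X^{\mu}(\theta^{\mu}(s)),\mu_{s})
-H(s,X^{\mu};X^{\mu}(\theta(s)),m_{s}).
\]
Moreover, with $\Delta$ as in \eqref{Delta},
\begin{equation}
\Big|\Gamma^{\mu}(s)-\sum_{j}H_{j}(s,X^{\mu})\cdot\Delta_{j}(s)\Big|
\le C\big(|\Delta(s)|^{2}+\Vert\mu-m\Vert_{s}\big). \label{taylor}
\end{equation}
\end{lemma}

\begin{proof}
Estimate \eqref{taylor} is Taylor's formula. To prove \eqref{id} we
discretize the reference equation, leaving $X^{\mu}$ unchanged. Put
$v_{n}=\lfloor nv\rfloor/n$, $\theta^{n}(v)=\theta(v_{n})$ and
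$F^{n}(v,\mathbf{x})=F(v_{n},\mathbf{x},m_{v_{n}})$. Start the equation with
these data from the history $x$ on $[-\delta,s)$ and the value $z$ at $s$.
Let $W^{n}(s,x,z)$ be the expectation of $\phi$ of its solution at time $t$.
This solution is given by a finite recursion, so $W^{n}$ is $C_{b}^{2}$ in
$z$. At $z=x(s)$ its first two derivatives are the functionals
$p^{n}(s,x),P^{n}(s,x)$ built from the discretized data.

Partition $[0,t]$ by all the points $l/n$ and $\theta_{j}(l/n)$ that it
contains. On a cell $(r,r')$ of this partition,
$(b^{n},\sigma^{n}):=F^{n}(s,x(\theta^{n}(s)))$ does not depend on $s$ and is
determined by $x$ up to time $r$. The function $W^{n}(r',x,\cdot)$ is also
determined by $x$ up to time $r$, and
\[
W^{n}(s,x,z)=\E\big[W^{n}\big(r',x,z+b^{n}(r'-s)
+\sigma^{n}(B(r')-B(s))\big)\big].
\]
Thus $\partial_{s}W^{n}+b^{n}\cdot\partial_{z}W^{n}
+\frac12a^{n}:\partial_{z}^{2}W^{n}=0$ on the cell. For continuous $x$, the
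function $s\mapsto W^{n}(s,x,x(s))$ is continuous at the partition points.
Applying It\^o's formula on each cell and summing, we obtain
\begin{align*}
\phi(X^{\mu}(t))={}&W^{n}(0,\xi,\xi(0))
+\int_{0}^{t}p^{n}\cdot\sigma^{\mu}dB\\
&+\int_{0}^{t}\Big(p^{n}\cdot(b^{\mu}-b^{n})
+\tfrac12P^{n}:(a^{\mu}-a^{n})\Big)ds,
\end{align*}
where $p^{n},P^{n},b^{n},a^{n}$ are evaluated along $X^{\mu}$.

It remains to let $n\to\infty$. Fix $s$ and a continuous $x$. The discretized
solution converges to $X^{s,x}$ by Lemma \ref{linear}(i) and the continuity
of $F$, $\theta$ and $X^{s,x}$. For all but countably many $s$, the sets
$\{v:\theta_{j}(v)=s\}$ are null. For such $s$,
$\one_{\theta_{j}^{n}(v)\ge s}\to\one_{\theta_{j}(v)\ge s}$ for a.e.\ $v$.
Lemma \ref{linear}(ii), applied to $Y-I\one_{[s,T]}$ and then to $Z$, gives
$p^{n}(s,x)\to p(s,x)$ and $P^{n}(s,x)\to P(s,x)$. All these functionals are
uniformly bounded, so \eqref{id} follows by dominated convergence.
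\end{proof}

\begin{lemma}\label{lip}
For deterministic $m,m'\in\X$ we have
$|\E[\Gamma^{m'}(s)]|\le C\Vert m'-m\Vert_{s}$, and
\begin{equation}
\Vert\Phi(m')-\Phi(m)\Vert_{t}\le C\int_{0}^{t}\Vert m'-m\Vert_{s}\,ds;
\quad t\in[0,T]. \label{volterra}
\end{equation}
\end{lemma}

\begin{proof}
We have $|\theta^{m'}(s)-\theta(s)|\le C\Vert m'-m\Vert_{s}$. Hence
$\E|\Delta(s)|^{2}\le C\Vert m'-m\Vert_{s}$ by \eqref{hol}. The same bound
holds for $|\E[H_{j}(s,X^{m'})\cdot\Delta_{j}(s)]|$, by \eqref{dual} and
Lemma \ref{reg}(ii). The first claim now follows from \eqref{taylor}.

Since $\Gamma^{m}=0$, identity \eqref{id} gives
\begin{equation}
\E[\phi(X^{m'}(t))]-\E[\phi(X^{m}(t))]=\int_{0}^{t}\E[\Gamma^{m'}(s)]\,ds.
\label{mean}
\end{equation}
Apply this, after normalization, to $\cos(y\cdot x)$ and $\sin(y\cdot x)$,
whose $C_{b}^{3}$ norms are at most $C(1+|y|)^{3}$. Squaring and integrating
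against $w(y)dy$ gives \eqref{volterra}.
\end{proof}

\begin{theorem}[Existence and uniqueness]\label{wp}
Assume (A). Then \eqref{mf} has a solution adapted to the filtration
generated by $\xi$ and $B$. It is unique, both pathwise and in law.
\end{theorem}

\begin{proof}
By \eqref{volterra}, the $n$-th iterate of $\Phi$ has Lipschitz constant at
most $(CT)^{n}/n!$. So $\Phi$ has a unique fixed point $M$ in the Banach
space $\X$, and $X^{M}$ solves \eqref{mf}. Conversely, let $X$ be a solution
on any filtered space. Its flow of laws $m$ belongs to $\X$ by \eqref{dirac}
and the boundedness of $F$. Then $X=X^{m}$, so $m=\Phi(m)$ and $m=M$.
\end{proof}

\section{Particle approximation}

From now on $M$ is the fixed point of $\Phi$ and $X=X^{M}$. For quantities
$U^{1},\dots,U^{N}$ we write $\av{U}:=\frac1N\sum_{i}U^{i}$. The particle
system is
\begin{equation}
\left\{
\begin{array}{ll}
dX^{i}(t) & =F(t,X^{i}(\theta^{M^{N}}(t)),M_{t}^{N})\,dL^{i}(t);
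\quad t\in[0,T],\\
X^{i}(t) & =\xi^{i}(t);\quad t\in[-\delta,0],\\
M^{N}(t) & =\frac1N\sum_{i=1}^{N}\dirac_{X^{i}(t)}.
\end{array}
\right. \label{particles}
\end{equation}
Here $L^{i}=(t,B^{i})$, the $\xi^{i}$ are independent
$\mathcal{F}_{0}$-measurable copies of $\xi$, and $(B^{1},\dots,B^{N})$ is an
$\mathbb{F}$-Brownian motion. The coefficients are bounded continuous
functionals of the paths. Weak solutions therefore exist, by Skorokhod's
tightness argument \cite[Chapter IV, Section 2]{IW}. For each $N$ we fix an
arbitrary one.

For deterministic $m\in\X$, let $X^{i,m}$ solve \eqref{frozen} with the data
$(\xi^{i},B^{i})$. These processes are i.i.d. Put
\[
M^{N,m}(t):=\frac1N\sum_{i}\dirac_{X^{i,m}(t)},\qquad
G^{N,m}:=\sqrt N\,(M^{N,m}-\Phi(m)).
\]

\begin{lemma}\label{iid}
The variables $\Vert G^{N,m}\Vert_{T}$ are bounded by $C_{q}$ in $L^{q}$. The
sequence $G^{N,M}$ converges in law in $\X$ to the centred Gaussian process
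$G$ that has the covariance of $t\mapsto\dirac_{X(t)}$. If $m_{N}\to M$ in
$\X$, then $\Vert G^{N,m_{N}}-G^{N,M}\Vert_{T}\to0$ in probability.
\end{lemma}

\begin{proof}
For i.i.d.\ centred variables $\zeta_{i}$ in a Hilbert space,
$\Lq{N^{-1/2}\sum\zeta_{i}}\le C_{q}\Lq{\zeta_{1}}$. With \eqref{dirac},
\eqref{hol} and \eqref{crude}, this gives $\Lq{G^{N,m}(t)}\le C_{q}$ and
\[
\Lq{G^{N,m}(t)-G^{N,m}(s)}\le C_{q}|t-s|^{1/2},\qquad
\Lq{G^{N,m}(t)-G^{N,M}(t)}\le C_{q}\Vert m-M\Vert_{T}^{1/3}.
\]
By Kolmogorov's criterion, $\mathrm{Hol}(G^{N,m})$ is bounded in every
$L^{q}$. This proves the first and third claims. Together with the central
limit theorem in Hilbert space, it also proves the second.
\end{proof}

\subsection{Propagation of chaos}

Integrals with respect to different $B^{i}$ are orthogonal. So, for any
$\mathbb{F}$-progressive integrands, independent or not, the BDG inequality
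gives
\begin{equation}
\Big\Vert\sup_{t}\Big|\frac1N\sum_{i}\int_{0}^{t}f^{i}dB^{i}\Big|
\Big\Vert_{L^{q}}\le\frac{C_{q}}{\sqrt N}
\max_{i}\Big(\int_{0}^{T}\Lq{f^{i}(u)}^{2}du\Big)^{1/2}. \label{orth}
\end{equation}
We first obtain a substitute for \eqref{dual}. It holds for all $v$ at once,
so that a random time may be inserted.

\begin{lemma}\label{average}
Let $r\in[-\delta,T]$ be deterministic. Let
$\Theta^{i}=\Theta(\xi^{i},B^{i})$, where $|\Theta|\le C$ and
$\sup_{u}\Lq{\D_{u}\Theta}\le C_{q}$ for all $q$. There is a random variable
$K$, with $\Lq{K}\le C_{q}$ for all $q$, such that almost surely, for all
$v\in[-\delta,T]$,
\[
\frac1N\sum_{i}|X^{i}(v)-X^{i}(r)|^{2}
+\Big|\frac1N\sum_{i}\Theta^{i}\cdot(X^{i}(v)-X^{i}(r))\Big|
\le C|v-r|+\frac{K}{\sqrt N}|v-r|^{1/3}.
\]
\end{lemma}

\begin{proof}
Let $\sigma^{i}$ be the volatility of $X^{i}$, and put
$S^{i}(v)=\int_{0}^{v\vee0}\sigma^{i}dB^{i}$. The path $X^{i}-S^{i}$ is
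$C$-Lipschitz. So we may replace $X^{i}$ by $S^{i}$ and assume $r,v\ge0$.

By the Clark--Ocone formula, the bounded martingale
$\Theta^{i}(u)=\E[\Theta^{i}|\mathcal{F}_{u}]$ satisfies
$d\Theta^{i}(u)=\kappa^{i}(u)dB^{i}(u)$. The processes $\kappa^{i}$ are
i.i.d., with $\Lq{\kappa^{i}(u)}\le C_{q}$. Define
\begin{align*}
I^{i}(v)&:=\int_{0}^{v}\Theta^{i}(u)\cdot dS^{i}(u)
+\int_{0}^{T}S^{i}(u\wedge v)\cdot\kappa^{i}(u)dB^{i}(u),\\
Q^{i}(v)&:=\int_{v\wedge r}^{v\vee r}(S^{i}(u)-S^{i}(v\wedge r))\cdot dS^{i}(u),\\
E^{i}(v)&:=\int_{0}^{v}\big(|\kappa^{i}(u)|-\E|\kappa^{i}(u)|\big)du.
\end{align*}
It\^o's formula gives
\[
\Theta^{i}\cdot S^{i}(v)=\int_{0}^{v}\kappa^{i}:\sigma^{i}\,du+I^{i}(v),
\qquad
|S^{i}(v)-S^{i}(r)|^{2}=\int_{v\wedge r}^{v\vee r}|\sigma^{i}|^{2}du+2Q^{i}(v).
\]
In particular $I^{i}$ and $Q^{i}$ have continuous versions. The quantity to
be estimated is at most
\[
C|v-r|+|\av{I(v)-I(r)}|+2|\av{Q(v)-Q(r)}|+C|\av{E(v)-E(r)}|.
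\]
The increments of $\av{I}$, $\av{Q}$ and $\av{E}$ between two times $v,v'$
are bounded in $L^{q}$ by $C_{q}N^{-1/2}|v-v'|^{1/2}$. For $E$ this follows
from independence, and for $I$ and $Q$ from \eqref{orth}. For $Q$ and
$v<v'\le r$, we use here that
\[
Q^{i}(v)-Q^{i}(v')=\int_{v}^{r}(S^{i}(u\wedge v')-S^{i}(v))\cdot dS^{i}(u).
\]
By Kolmogorov's criterion we can take
$K=C\sqrt N\,(\mathrm{Hol}\av{I}+\mathrm{Hol}\av{Q}+\mathrm{Hol}\av{E})$.
\end{proof}

The following stability estimate is the key to both limit theorems. It is
essential that its constant $C$ is deterministic.

\begin{lemma}\label{stab}
Let $m\in\X$ be deterministic and put $e(t):=\Vert M^{N}-m\Vert_{t}$. Then
almost surely
\[
e(T)\le C\big(\Vert M^{N,m}-m\Vert_{T}+R\big),
\]
where, for all $q\ge36$,
\[
\Lq{R}\le C_{q}\big(N^{-5/12}\Lq{e(T)}^{1/3}+N^{-1}\big).
\]
\end{lemma}

\begin{proof}
Take $m$ as reference flow and $\mu=M^{N}$. Put
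$\widetilde X^{i}=X^{i}-X^{i,m}$, and let $\Delta^{i}$ and $\Gamma^{i}$ be
the quantities $\Delta$ and $\Gamma^{\mu}$ of particle $i$. The symbol
$\mathcal{R}$ stands for a nonnegative random variable with
\[
\Lq{\mathcal{R}}\le C_{q}N^{-1/2}\Lq{e(T)}^{1/3}\quad\text{for all }q.
\]
It may change from line to line and may depend on $s,t,\phi$, but the
constants do not. By Minkowski's inequality, the bound is preserved by
integration in these parameters.

\emph{Step 1: the delayed increments.} Apply Lemma \ref{average} with
$r=\theta_{j}(s)$ and $\Theta^{i}=\Theta_{j}^{i}:=H_{j}(s,X^{i,m})$, which
Lemma \ref{reg} permits. Insert $v=\theta_{j}^{\mu}(s)$. Since
$|v-r|\le Ce(s)$, we get
\begin{equation}
\av{|\Delta(s)|^{2}}+\sum_{j}|\av{\Theta_{j}\cdot\Delta_{j}(s)}|
\le Ce(s)+\mathcal{R}. \label{s1}
\end{equation}

\emph{Step 2: the trajectories.} The drift and the volatility of
$\widetilde X^{i}$ are bounded by $C$, and also by
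\begin{equation}
C\big(|\widetilde X^{i}(\theta(s))|+|\Delta^{i}(s)|+e(s)\wedge1\big).
\label{coef}
\end{equation}
Put $D(t):=\sup_{r\le t}\av{|\widetilde X(r)|^{2}}$ and apply It\^o's formula
to $\av{|\widetilde X|^{2}}$. The supremum of the martingale part is of type
$\mathcal{R}$, by \eqref{orth} and \eqref{crude}. With \eqref{s1} we obtain
$D(t)\le C\int_{0}^{t}(D(s)+e(s))ds+\mathcal{R}$, where $\mathcal{R}$ does
not depend on $t$. Gronwall's lemma, applied to each realization, gives
\begin{equation}
D(t)\le Ce(t)+\mathcal{R}. \label{s2}
\end{equation}

\emph{Step 3: test functions.} Since $[\cdot]_{s}$ is an $L^{2}$ norm for a
measure that does not depend on $i$, we have
$\av{[\widetilde X]_{s}^{2}}\le CD(s)$. By Lemma \ref{reg}(i),
\[
\frac1N\sum_{i}|H_{j}(s,X^{i})-\Theta_{j}^{i}|\,|\Delta_{j}^{i}(s)|
\le C\big(D(s)+\av{|\Delta(s)|^{2}}\big).
\]
Combining this with \eqref{taylor}, \eqref{s1} and \eqref{s2}, we find
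$|\av{\Gamma(s)}|\le Ce(s)+\mathcal{R}$.

Write \eqref{id} for $X^{i}$ and for $X^{i,m}$, and subtract. The terms
$W(\xi^{i})$ cancel. The integrands of the two stochastic integrals differ by
at most $C([\widetilde X^{i}]_{s}+|\Delta^{i}(s)|+e(s)\wedge1)$. By
\eqref{orth} and \eqref{crude}, the average of the differences of these
integrals is of type $\mathcal{R}$ in absolute value. Hence
\[
\Big|\frac1N\sum_{i}\big(\phi(X^{i}(t))-\phi(X^{i,m}(t))\big)\Big|
\le C\int_{0}^{t}e(s)ds+\mathcal{R}.
\]
Take sines and cosines as in Lemma \ref{lip}, and use Minkowski's inequality
in $y$. It follows that, for each $t$,
\[
R(t):=\Big(\Vert M^{N}(t)-M^{N,m}(t)\Vert_{\M}-C\int_{0}^{t}e(s)ds\Big)^{+}
\]
is of type $\mathcal{R}$.

\emph{Step 4: uniformity in time.} Let $t'$ be the largest multiple of
$N^{-3}$ with $t'\le t$. By \eqref{dirac},
\[
R(t)\le R(t')+\frac CN\cdot\frac1N\sum_{i}
\big(\mathrm{Hol}(X^{i})+\mathrm{Hol}(X^{i,m})\big).
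\]
The maximum over the grid costs a factor $(CN^{3})^{1/q}\le CN^{1/12}$ in
$L^{q}$. So $R:=\sup_{t}R(t)$ satisfies the stated bound. Finally
$M^{N}=M^{N,m}$ on $[-\delta,0]$, whence
\[
e(t)\le\Vert M^{N,m}-m\Vert_{T}+R+C\int_{0}^{t}e(s)ds.
\]
Gronwall's lemma completes the proof.
\end{proof}

\begin{theorem}[Propagation of chaos]\label{poc}
Assume (A). Every weak solution of \eqref{particles} satisfies, for all
$q\ge2$,
\begin{align}
\Big(\E\sup_{t\le T}\Vert M^{N}(t)-M(t)\Vert_{\M}^{q}\Big)^{1/q}
&\le C_{q}N^{-1/2}, \label{rate1}\\
\Big(\frac1N\sum_{i=1}^{N}\E\sup_{t\le T}|X^{i}(t)-X^{i,M}(t)|^{2}\Big)^{1/2}
&\le CN^{-1/4}. \label{rate2}
\end{align}
Here $X^{i,M}$ is the solution of \eqref{mf} with the data $(\xi^{i},B^{i})$.
\end{theorem}

\begin{proof}
We may assume $q\ge36$. Take $m=M$ in Lemma \ref{stab}, so that $e(T)$ is
bounded. With Lemma \ref{iid},
\[
\Lq{e(T)}\le C_{q}N^{-1/2}+C_{q}N^{-5/12}\Lq{e(T)}^{1/3}.
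\]
By Young's inequality the last term is at most
$\frac12\Lq{e(T)}+C_{q}N^{-5/8}$. This proves \eqref{rate1}. By the BDG
inequality and \eqref{coef}, the square of the left side of \eqref{rate2} is
at most
\[
C\int_{0}^{T}\E\big[D(s)+\av{|\Delta(s)|^{2}}+e(s)\big]ds.
\]
This is at most $CN^{-1/2}$ by \eqref{s1}, \eqref{s2} and \eqref{rate1}.
\end{proof}

\subsection{Fluctuations}

We now take $M$ as reference flow. We write $\theta=\theta^{M}$, and
$b(u),\sigma(u),a(u)$ for the coefficients along $X$, with the convention of
Section 2c) for $u<0$. The limit theorem needs only (A) and (B). The explicit
form of the limit equation uses one more condition:

\begin{itemize}
\item[(C)] For all $j$ and $r$, the set $\{s:\theta_{j}(s)=r\}$ is Lebesgue
null.
\end{itemize}

Fix $s<t$ and $\phi$. Put $r_{j}=\theta_{j}(s)$, $H_{j}=H_{j}(s,X)$ and
$H_{jk}=H_{jk}(s,X)$, and evaluate $\nabla_{\bar m}H$ at the same point. For
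$\eta\in\X$ and $1\le j,k\le J$, define
\begin{align*}
h_{j}(s)&:=-\nabla_{\bar m}\tau_{j}(s,M_{s})[\eta_{s}],\\
c_{jk}(s)&:=\one_{r_{j}=r_{k}}\,\E[H_{jk}:a(r_{j})],\\
\alpha_{j}(s)&:=\E\big[H_{j}\cdot b(r_{j})
+\D_{r_{j}+}H_{j}:\sigma(r_{j})\big]+\tfrac12\sum_{k=1}^{J}c_{jk}(s).
\end{align*}
Here $\D_{r+}:=\lim_{u\downarrow r}\D_{u}$ in $L^{2}$; the argument of Step 3
below shows that this limit exists. Note that $c_{jk}=c_{kj}$. We set
$h_{0}=0$. If $r_{j}=s$, then $\tau_{j}$ is at its minimum and $h_{j}(s)=0$.

\begin{lemma}\label{deriv}
Assume (A) and (B). For every $\eta\in\X$ the limit
\[
\Lambda(\eta):=\lim_{\eps\downarrow0}\frac{\Phi(M+\eps\eta)-M}{\eps}
\]
exists in $\X$. If (C) holds, then for $t\ge0$ the Fourier transform of
$\Lambda(\eta)(t)$ at $y$ is
\begin{equation}
\int_{0}^{t}\Big\{\E\big[\nabla_{\bar m}H[\eta_{s}]\big]
+\sum_{j=1}^{J}\alpha_{j}(s)h_{j}(s)
-\frac12\sum_{1\le j<k\le J}c_{jk}(s)\,|h_{j}(s)-h_{k}(s)|\Big\}ds,
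\label{formula}
\end{equation}
where $H$ is built from $t$ and $\phi(x)=e^{-ix\cdot y}$.
\end{lemma}

\begin{proof}
A superscript $\eps$ refers to the flow $M+\eps\eta$. Thus
$\theta_{j}^{\eps}(v)=\theta_{j}(v)+\eps h_{j}(v)+o(\eps)$ for each $v$.

\emph{Step 1: reduction.} Let $\eps\downarrow0$ along a sequence, and let the
terminal times $t_{\eps}$ tend to $t$. We show that, for each $\phi$ and
$0<s<t$, the quotient $\eps^{-1}\E[\Gamma^{\eps}(s)]$ has a limit that does
not depend on these sequences. This is enough. Indeed, by Lemma \ref{lip},
\eqref{mean} and dominated convergence in $s$ and $y$, the difference
quotients of $\Phi$ at $t_{\eps}$ then converge in $\M$. Convergence along
all sequences $t_{\eps}\to t$ implies uniform convergence to a continuous
limit.

Let $\check X,\check Y,\check Z$ be as in the proof of Lemma \ref{reg}, with
$m'=M+\eps\eta$. By Lemma \ref{linear} they converge in every $L^{q}$,
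uniformly in time, to the corresponding processes for $\eps=0$. By
\eqref{cond}, $H_{j}^{\eps}:=H_{j}(s,X^{\eps})$ tends to $H_{j}$ in $L^{q}$,
and similarly for $H_{jk}$ and $\nabla_{\bar m}H$. Since
$\Lq{\Delta(s)}=O(\sqrt\eps)$, Taylor's formula gives
\begin{equation}
\E[\Gamma^{\eps}(s)]=\eps\,\E\big[\nabla_{\bar m}H[\eta_{s}]\big]
+\sum_{j}\E[H_{j}^{\eps}\cdot\Delta_{j}]
+\frac12\sum_{j,k}\E[\Delta_{j}\cdot H_{jk}\Delta_{k}]+o(\eps).
\label{expand}
\end{equation}
Below, $h_{j}$ means $h_{j}(s)$.

\emph{Step 2: the quadratic term.} Extend $B$ by zero to negative times, and
put
\[
\beta_{j}^{\eps}:=\eps^{-1/2}\big(B(r_{j}+\eps h_{j})-B(r_{j})\big).
\]
If $r_{j}\ge0$, then $\sigma^{\eps}(u)\to\sigma(r_{j})$ in every $L^{q}$ as
$\eps\to0$ and $u\to r_{j}$ with $u\ge0$. Hence, in all cases,
$\eps^{-1/2}\Delta_{j}-\sigma(r_{j})\beta_{j}^{\eps}\to0$ in $L^{2}$.

For small $\eps$, the law of the Gaussian vector $(\beta_{j}^{\eps})_{j}$
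does not depend on $\eps$. Any square integrable functional of $(\xi,B)$ can
be approximated in $L^{2}$ by functionals which do not involve the increments
of $B$ near the points $r_{j}$. Such a functional is independent of
$(\beta_{j}^{\eps})_{j}$ for small $\eps$. Therefore
\begin{equation}
\eps^{-1}\E[\Delta_{j}\cdot H_{jk}\Delta_{k}]\to c_{jk}\,\gamma_{jk},
\label{second}
\end{equation}
where $\gamma_{jk}I$ is the covariance of $\beta_{j}^{\eps}$ and
$\beta_{k}^{\eps}$. It vanishes unless $r_{j}=r_{k}\ge0$. If
$r_{j}=r_{k}>0$, then
\[
\gamma_{jk}=\tfrac12\big(|h_{j}|+|h_{k}|-|h_{j}-h_{k}|\big).
\]

\emph{Step 3: the linear term.} By \eqref{dual} and Lemma \ref{reg}(ii),
with $u=r_{j}+\eps\rho$,
\begin{equation}
\eps^{-1}\E[H_{j}^{\eps}\cdot\Delta_{j}]
=\int_{0}^{h_{j}}\E\big[H_{j}^{\eps}\cdot b^{\eps}(u)
+\D_{u}H_{j}^{\eps}:\sigma^{\eps}(u)\big]d\rho+o(1), \label{first}
\end{equation}
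and the integrand is bounded. We may assume $h_{j}\ne0$, so that $r_{j}<s$.
Fix $\rho\neq0$. The sign of $u$ is constant for small $\eps$. If it is
negative, the integrand converges because $\dot\xi$ is continuous.

Suppose that it is positive. Then $b^{\eps}(u)\to b(r_{j})$ and
$\sigma^{\eps}(u)\to\sigma(r_{j})$. In \eqref{mall}, write
$\D_{u}\check X(v)=\sigma^{\eps}(u)\one_{u\le v}+V^{\eps}(v)$. Then
$V^{\eps}$ solves \eqref{lin} with the forcing term
\[
f^{\eps}(v)=\sum_{k=0}^{J}\partial_{x^{k}}F[\sigma^{\eps}(u)]\,
\one_{u\le\check\theta_{k}(v)}.
\]
Put $\check h_{k}(v)=h_{k}(v)\one_{v<s}$. For all but countably many $\rho$,
the sets $\{v:\check h_{k}(v)=\rho\}$ are null. For such $\rho$ and a.e.\ $v$,
\begin{equation}
\one_{u\le\check\theta_{k}(v)}\to\one_{\theta_{k}(v)>r_{j}}
+\one_{\theta_{k}(v)=r_{j},\ \check h_{k}(v)>\rho}. \label{ind}
\end{equation}
Lemma \ref{linear}(ii) now shows in turn that $V^{\eps}$, $\D_{u}\check Y$
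and $\D_{u}\check Z$ converge in every $L^{q}$, uniformly in time, to
processes that are continuous in $L^{q}$. By \eqref{cond},
$\D_{u}p(s,X^{\eps})$ and $\D_{u}P(s,X^{\eps})$ converge too. The chain rule
reads
\[
\D_{u}H_{j}^{\eps}=\D_{u}p\cdot\partial_{x^{j}}b
+\tfrac12\D_{u}P:\partial_{x^{j}}a
+\sum_{k=0}^{J}H_{jk}(s,X^{\eps})
\big(\sigma^{\eps}(u)\one_{u\le r_{k}}+V^{\eps}(r_{k})\big).
\]
Setting apart the indicators with $r_{k}=r_{j}$, and calling $K_{j}(\rho)$
the limit of all the other terms, we obtain
\begin{equation}
\D_{u}H_{j}^{\eps}\to K_{j}(\rho)
+\one_{\rho<0}\sum_{k:\,r_{k}=r_{j}}H_{jk}\,\sigma(r_{j})
\quad\text{in }L^{2}. \label{jump}
\end{equation}
Hence \eqref{first} converges, and $\Lambda(\eta)$ exists.

\emph{Step 4: the formula.} Under (C), the last term of \eqref{ind} vanishes
for a.e.\ $v$. So $K_{j}(\rho)$ depends neither on $\rho$ nor on $\eta$, and
it equals $\D_{r_{j}+}H_{j}$. Moreover, for a.e.\ $s$ none of the $r_{j}$ is
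zero. Since $\int_{0}^{h}\one_{\rho<0}\,d\rho=\frac12(h-|h|)$, it follows
from \eqref{jump} that \eqref{first} tends to
\[
\alpha_{j}h_{j}-\tfrac12|h_{j}|\sum_{k}c_{jk}.
\]
By \eqref{second}, the quadratic term of \eqref{expand}, divided by $\eps$,
tends to
\[
\tfrac14\sum_{j,k}c_{jk}\big(|h_{j}|+|h_{k}|-|h_{j}-h_{k}|\big).
\]
The terms in $|h_{j}|$ cancel in the sum, and \eqref{formula} remains.
\end{proof}

\begin{theorem}[Fluctuations]\label{clt}
Assume (A) and (B). For any choice of weak solutions of \eqref{particles},
the processes $\sqrt N(M^{N}-M)$ converge in law in $C([-\delta,T];\M)$ to
the unique solution of
\begin{equation}
\eta=G+\Lambda(\eta). \label{limit}
\end{equation}
If (C) holds, then $\Lambda$ is given by \eqref{formula}. If in addition the
sets $\{s:\theta_{j}(s)=\theta_{k}(s)\}$, $1\le j<k\le J$, are null, then
$\eta$ is Gaussian.
\end{theorem}

\begin{proof}
By \eqref{volterra},
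$\Vert\Lambda(\eta)-\Lambda(\eta')\Vert_{t}
\le C\int_{0}^{t}\Vert\eta-\eta'\Vert_{s}ds$. So for each $g\in\X$ the
equation $\eta=g+\Lambda(\eta)$ has a unique solution $\Psi(g)$, and $\Psi$
is Lipschitz. Put $\eta^{N}=\sqrt N(M^{N}-M)$ and $G^{N}=G^{N,M}$. By Lemma
\ref{iid}, it suffices to show that $\eta^{N}-\Psi(G^{N})\to0$ in
probability.

Fix a deterministic $g\in\X$ and put $m_{N}=M+N^{-1/2}\Psi(g)$. By Lemmas
\ref{iid} and \ref{deriv},
\[
\sqrt N(M^{N,m_{N}}-m_{N})=G^{N,m_{N}}+\sqrt N(\Phi(m_{N})-M)-\Psi(g)
=G^{N}-g+o_{\mathbb{P}}(1)
\]
in $\X$. Apply Lemma \ref{stab} with $m=m_{N}$. Theorem \ref{poc} gives
$\Lq{e(T)}=O(N^{-1/2})$, so that $\sqrt N\Lq{R}=O(N^{-1/12})$. We obtain
$\Vert\eta^{N}-\Psi(g)\Vert_{T}\le C\Vert G^{N}-g\Vert_{T}+o_{\mathbb{P}}(1)$.
Since $\Psi$ is Lipschitz,
\begin{equation}
\Vert\eta^{N}-\Psi(G^{N})\Vert_{T}\le C\Vert G^{N}-g\Vert_{T}
+o_{\mathbb{P}}(1), \label{net}
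\end{equation}
with $C$ independent of $g$.

Let $\lambda>0$. The sequence $G^{N}$ is tight, so there are finitely many
$g_{l}\in\X$ such that $\min_{l}\Vert G^{N}-g_{l}\Vert_{T}\le\lambda$ with
probability at least $1-\lambda$, for all $N$. Using \eqref{net} for each
$g_{l}$, we get
\[
\limsup_{N}\mathbb{P}\big(\Vert\eta^{N}-\Psi(G^{N})\Vert_{T}>(C+1)\lambda\big)
\le\lambda.
\]
This proves the convergence. Under the last hypothesis of the theorem, the
absolute values in \eqref{formula} do not contribute. Then $\Psi$ is linear
and $\Psi(G)$ is Gaussian.
\end{proof}

\begin{example}
Let $d=J=1$ and $\tau_{1}=f(\E[\varphi(X(t))])$, with $\varphi\in C_{b}^{2}$,
and suppose that (A) and (B) hold. If
\[
\Vert f'\Vert_{\infty}\big(\Vert b\Vert_{\infty}\Vert\varphi'\Vert_{\infty}
+\tfrac12\Vert a\Vert_{\infty}\Vert\varphi''\Vert_{\infty}\big)<1,
\]
then $\theta_{1}$ is strictly increasing, by It\^o's formula. So (C) holds
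and the fluctuations are Gaussian.
\end{example}

\section{Applications}

In this section $d=J=T=\delta=2$, $\xi=0$, $w(y)=e^{-|y|^{2}}$, $\tau_{1}=1$
and $\tau_{2}=\tau(M(t))$. Subscripts on $X$, $B$ and $x$ now denote
coordinates. In all the examples
\[
dX_{1}(t)=dB_{1}(t),\qquad\text{and we put}\qquad
U(t):=X_{1}(t-1)-X_{1}(t-\tau(M(t))).
\]
If $\varphi$ is a polynomial times $e^{-|x|^{2}/4}$, then
$\varphi(x)=\int e^{-ix\cdot y}\psi(y)w(y)dy$ for a polynomial $\psi$. Hence
$\mu\mapsto\int\varphi\,d\mu$ extends to a bounded linear functional on $\M$.
We write $\ell_{1},\ell_{2},\ell_{3}$ for the functionals given by
\[
\varphi_{1}(x)=x_{1}e^{-|x|^{2}/4},\qquad
\varphi_{2}(x)=x_{2}e^{-|x|^{2}/4},\qquad
\varphi_{3}(x)=x_{2}^{2}e^{-|x|^{2}/4}.
\]

\subsection{Two equations without uniqueness}

The first equation shows that the Fourier norm in Theorem \ref{wp} cannot be
replaced by $W_{2}$. The second shows that Lipschitz coefficients, which
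suffice for a prescribed memory, do not suffice here.

\begin{theorem}\label{nonunique}
In each of the following cases, \eqref{mf} has two strong solutions with
different laws.
\begin{description}
\item[(i)] $dX_{2}(t)=\sin U(t)\,dB_{2}(t)$ and
$\tau(\mu)=1+\min\{1,(\int x_{2}^{2}d\mu)^{1/2}\}$. Here the coefficients are
$C_{b}^{\infty}$ and $\tau$ is Lipschitz for $W_{2}$.
\item[(ii)] $dX_{2}(t)=|\sin U(t)|^{1+\alpha}dt$ with $0<\alpha<1$, and
$\tau(\mu)=1+\min\{1,\ell_{2}(\mu)^{+}\}$. Here the coefficients are
$C_{b}^{1,\alpha}$ and $\tau$ is Lipschitz on $\M$.
\end{description}
\end{theorem}

\begin{proof}
In both cases $X_{2}=0$, $\tau=1$ is a solution. To find another, prescribe
the delay $1$ on $[0,1]$ and $1+\rho(t)$ on $[1,2]$, with $\rho$ continuous
and $0\le\rho(t)\le t-1$. Then $U=0$ on $[0,1]$. On $[1,2]$, $U(t)$ is
centred Gaussian with variance $\rho(t)$.

(i) The function $v(t)=\E[X_{2}(t)^{2}]$ satisfies
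$v'=\frac12(1-e^{-2\rho})$, and we need $\rho=\sqrt v$. The problem
\[
v'=\tfrac12\big(1-e^{-2\sqrt v}\big),\qquad v(1)=0,
\]
has a solution that is positive for $t>1$, because
$\int_{0}^{1}v^{-1/2}dv<\infty$. From $v'\le\sqrt v$ we get
$\sqrt{v(t)}\le(t-1)/2$. So $\rho=\sqrt v$ is admissible and gives a second
solution.

(ii) We need a nonzero fixed point of
$\mathcal{T}\rho(t):=\E[\varphi_{2}(X(t))]$. Put $\nu=2/(1-\alpha)$ and, for
$0<c<1$,
\[
\mathcal{K}:=\{\rho\in C[1,2]:\ c(t-1)^{\nu}\le\rho(t)\le t-1\}.
\]
Since $0\le X_{2}(t)\le t-1$, we have $\mathcal{T}\rho(t)\le t-1$. For
$s\le t$, the variable $B_{1}(t)-U(s)$ is centred Gaussian, has variance at
most $2$, and is independent of $U(s)$. Hence, for $\rho\in\mathcal{K}$,
\begin{align*}
\mathcal{T}\rho(t)&\ge e^{-1/4}\int_{1}^{t}
\E\big[|\sin U(s)|^{1+\alpha}e^{-B_{1}(t)^{2}/4}\big]ds\\
&\ge c_{1}\int_{1}^{t}\rho(s)^{(1+\alpha)/2}ds
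\ \ge\ \frac{c_{1}}{\nu}\,c^{(1+\alpha)/2}(t-1)^{\nu},
\end{align*}
where $c_{1}>0$ does not depend on $c$. For small $c$, therefore,
$\mathcal{T}$ maps the closed convex set $\mathcal{K}$ into itself. It is
continuous, and its range is equicontinuous because the coefficients are
bounded. Schauder's theorem gives a fixed point in $\mathcal{K}$.
\end{proof}

\subsection{Non-Gaussian fluctuations and optimality of the rates}

Consider now
\begin{equation}
dX_{2}(t)=\sin U(t)\,dB_{2}(t),\qquad
\tau(\mu)=1+\tfrac12\tanh\ell_{1}(\mu). \label{ex}
\end{equation}
All the data are smooth, and (A) and (B) hold. By symmetry, the unique
solution is $X=(B_{1},0)$, with $\tau=1$. Thus (C) holds, and the two delays
coincide at all times.

\begin{theorem}[Sharpness]\label{sharp}
Let $\zeta$ be the centred Gaussian process with the covariance of
$B_{1}(s)e^{-B_{1}(s)^{2}/4}$. For the particle systems of \eqref{ex},
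\begin{equation}
\sqrt N\,\ell_{3}\big(M^{N}(2)-M(2)\big)\ \longrightarrow\
\frac{1}{2\sqrt2}\int_{1}^{2}|\zeta(s)|\,ds \label{nong}
\end{equation}
in law, and the limit is not Gaussian. Moreover, there is $c>0$ such that for
all large $N$
\begin{equation}
\big\Vert\E[M^{N}(2)]-M(2)\big\Vert_{\M}\ge cN^{-1/2},\qquad
\Big(\frac1N\sum_{i}\E|X^{i}(2)-\bar X^{i}|^{2}\Big)^{1/2}\ge cN^{-1/4},
\label{lower}
\end{equation}
for any random variables $\bar X^{i}$ with law $M(2)$.
\end{theorem}

\begin{proof}
In the reference flow $M$ the two delayed arguments are equal along every
path. So $Y=I$ and $Z=0$ after time $s$, and
$P(s,X)=\E[\nabla^{2}\phi(X(t))|\mathcal{F}_{s}]$. The Hamiltonian is
\[
H=\tfrac12P_{11}+\tfrac12P_{22}\sin^{2}(x_{1}^{1}-x_{1}^{2}).
\]
It follows that $\nabla_{\bar m}H=0$ and $H_{1}=H_{2}=0$. For a.e.\ $s$,
\[
c_{11}=c_{22}=-c_{12}=\one_{s>1}\,\E[\partial_{x_{2}}^{2}\phi(X(t))],
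\]
and so $\alpha_{1}=\alpha_{2}=0$. Also $h_{1}=0$ and
$h_{2}(s)=-\frac12\ell_{1}(\eta(s))$. By \eqref{formula}, equation
\eqref{limit} becomes
\[
\eta(t)=G(t)+\frac14\Big(\int_{1}^{t}|\ell_{1}(\eta(s))|\,ds\Big)
\partial_{x_{2}}^{2}M(t);\quad t\in[1,2].
\]
Since $\varphi_{1}$ is odd in $x_{1}$, we have
$\ell_{1}(\partial_{x_{2}}^{2}M(t))=0$. Hence
$\ell_{1}(\eta)=\ell_{1}(G)$, which has the law of $\zeta$. Since
$\varphi_{3}(X(t))=0$, we have $\ell_{3}(M(t))=0$ and $\ell_{3}(G(t))=0$.
Finally,
\[
\ell_{3}(\partial_{x_{2}}^{2}M(2))=2\,\E\big[e^{-B_{1}(2)^{2}/4}\big]=\sqrt2.
\]
Theorem \ref{clt} now gives \eqref{nong}.

The limit is nonnegative and has positive mean. It is not constant, because
zero lies in the support of the law of $\zeta$ on $C[1,2]$. So it is not
Gaussian.

By \eqref{rate1}, the left side of \eqref{nong} is uniformly integrable.
Hence
\[
\ell_{3}\big(\E[M^{N}(2)]-M(2)\big)=\frac1N\sum_{i}\E[\varphi_{3}(X^{i}(2))]
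\]
is asymptotic to a positive multiple of $N^{-1/2}$. The first bound in
\eqref{lower} follows because $\ell_{3}$ is bounded. The second follows
because $\varphi_{3}(x)\le x_{2}^{2}$, while the second coordinate of
$\bar X^{i}$ is zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AO1} N. Agram and B. \O ksendal, Model uncertainty stochastic
mean-field control. Stoch. Anal. Appl. 37 (2019).

\bibitem{AO} N. Agram and B. \O ksendal, Stochastic control of memory
mean-field processes. Appl. Math. Optim. 79 (2019); arXiv:1701.01801.

\bibitem{Ak} B. Akhtari, Numerical solution of stochastic state-dependent
delay differential equations: convergence and stability. Adv. Difference
Equ. 2019:396.

\bibitem{BKMS} E. Buckwar, R. Kuske, S.-E. Mohammed and T. Shardlow, Weak
convergence of the Euler scheme for stochastic differential delay equations.
LMS J. Comput. Math. 11 (2008).

\bibitem{CST} J.-F. Chassagneux, L. Szpruch and A. Tse, Weak quantitative
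propagation of chaos via differential calculus on the space of measures.
Ann. Appl. Probab. 32 (2022).

\bibitem{CKL} E. Cl\'ement, A. Kohatsu-Higa and D. Lamberton, A duality
approach for the weak approximation of stochastic differential equations.
Ann. Appl. Probab. 16 (2006).

\bibitem{FM} B. Fernandez and S. M\'el\'eard, A Hilbertian approach for
fluctuations on the McKean--Vlasov model. Stochastic Process. Appl. 71
(1997).

\bibitem{HKWW} F. Hartung, T. Krisztin, H.-O. Walther and J. Wu, Functional
differential equations with state-dependent delays: theory and applications.
In: Handbook of Differential Equations: Ordinary Differential Equations,
Vol. 3. Elsevier, 2006.

\bibitem{HRW} X. Huang, M. R\"ockner and F.-Y. Wang, Nonlinear Fokker--Planck
equations for probability measures on path space and path-distribution
dependent SDEs. Discrete Contin. Dyn. Syst. 39 (2019).

\bibitem{IW} N. Ikeda and S. Watanabe, Stochastic Differential Equations and
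Diffusion Processes, 2nd ed. North-Holland, 1989.

\bibitem{KW} Y. Kazmerchuk and J. Wu, Stochastic state-dependent delay
differential equations with applications in finance. Funct. Differ. Equ. 11
(2004).

\bibitem{LM} A. Le Meur, Quantitative propagation of chaos for particle
systems with memory and their long-time behaviour. arXiv:2609.10599.

\bibitem{Mo} S.-E. A. Mohammed, Stochastic Functional Differential Equations.
Pitman, 1984.

\bibitem{Nu} D. Nualart, The Malliavin Calculus and Related Topics, 2nd ed.
Springer, 2006.

\bibitem{Sz} A.-S. Sznitman, Topics in propagation of chaos. In: Lecture
Notes in Math. 1464. Springer, 1991.

\bibitem{TT} D. Talay and L. Tubaro, Expansion of the global error for
numerical schemes solving stochastic differential equations. Stoch. Anal.
Appl. 8 (1990).

\bibitem{Ta} H. Tanaka, Limit theorems for certain diffusion processes with
interaction. In: Stochastic Analysis (Katata/Kyoto, 1982). North-Holland,
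1984.

\end{thebibliography}

\end{document}
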